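# The Bi-Convex Relaxation of Gromov–Wasserstein: Sharp Gaps on Graphs and Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Gromov–Wasserstein (GW) solvers replace the quadratic problem by a bi-convex problem in two transport plans. Séjourné, Vialard and Peyré proved that this relaxation is tight for the squared loss between spaces of negative type, and left open the case of graph geodesic distances. We show that it is not tight, and we determine the worst-case ratio of the two optimal costs in two settings. On spaces with at most $n$ points the ratio is $n/4+O(\sqrt n)$, and unweighted graphs give the lower bound. On closed manifolds of dimension at most $N$ with nonnegative Ricci curvature and normalized volume, it lies between $2^{N-8}$ and $2^{N+1}+\frac12$. This lower bound comes from positively curved metrics on the sphere, built from a 1-form with prescribed integrals along most segments. With arbitrary smooth positive densities in place of the volume, the ratio on such spheres is unbounded in every dimension $N\ge5$. The upper bounds hold for every entropic regularization, and the examples persist when it is small enough.

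## 1 Introduction

Graphs and shapes are often matched by equipping them with their geodesic distances and solving a Gromov–Wasserstein problem [13]. The objective is quadratic in the transport plan. A common way to handle it is to let the two copies of the plan differ and to optimize them in turn. This paper measures how much can be lost in doing so.

**The Gromov–Wasserstein cost and its relaxation.** An mm-space $\mathcal X=(X,d_X,\mu)$ is here a compact metric space with a Borel probability measure. Let $\mathcal Y=(Y,d_Y,\nu)$ be a second one. For couplings $P,Q$ of $\mu$ and $\nu$, set
$$
\mathcal G(P,Q)=\iint |d_X(x,x')-d_Y(y,y')|^2\,dP(x,y)\,dQ(x',y').
$$
Write $\mathrm{KL}(P)$ for the relative entropy of $P$ with respect to $\mu\otimes\nu$. For $\varepsilon\ge0$, the GW cost and its bi-convex relaxation are
$$
\mathrm{GW}_\varepsilon=\inf_P\ \mathcal G(P,P)+2\varepsilon\,\mathrm{KL}(P),\qquad
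\mathrm{BiGW}_\varepsilon=\inf_{P,Q}\ \mathcal G(P,Q)+\varepsilon\,\mathrm{KL}(P)+\varepsilon\,\mathrm{KL}(Q).
$$
We take no square roots, and we drop the index when $\varepsilon=0$. Always $\mathrm{BiGW}_\varepsilon\le\mathrm{GW}_\varepsilon$. The *gap* of a class of spaces is the least $C\ge1$ such that $\mathrm{GW}\le C\,\mathrm{BiGW}$ for all pairs in the class.

**Negative type and tightness.** A metric $d$ has negative type if $\iint d(x,x')\,d\xi(x)\,d\xi(x')\le0$ for every signed measure $\xi$ of total mass zero. Séjourné, Vialard and Peyré [19, Theorem 3], building on Konno [9] and Maron and Lipman [12], proved that $\mathrm{GW}_\varepsilon=\mathrm{BiGW}_\varepsilon$ when both metrics have negative type. They left tightness open without this assumption, and named graph geodesic distances as the example of interest.

Trees, Euclidean spaces and round spheres have negative type, but many geodesic metrics do not. A closed manifold of dimension at least two with negative type must be simply connected [7], which excludes flat tori and $SO(3)$.

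**Related works and contributions.** The relaxed cost is the co-optimal transport cost of Redko et al. [17] applied to two distance matrices. Beier, Beinert and Steidl [2] extend the tightness theorem to several marginals, again under a negativity assumption. The closest work is that of Hur, Khoo and Wang [8]. They construct a nondecreasing hierarchy of lower bounds whose limit is $\mathrm{BiGW}^{1/2}$. Under a mass growth condition, they also bound GW by a Hölder-type function of these lower bounds. We know of no earlier linear comparison beyond negative type.

Our first contribution answers the question of [19]. Theorem 1 shows that the gap on at most $n$ points is $n/4+O(\sqrt n)$. The extremal graphs also defeat the relaxations of the two unbalanced formulations of [19], in their Kullback–Leibler setting.

Our main contribution concerns manifolds. Theorem 2 bounds the gap by a congestion constant of geodesics. For $N$-manifolds with nonnegative Ricci curvature and normalized volume, this gives a gap of $O(2^N)$ with no assumption of negative type. Theorem 3 shows that $2^N$ is the right order, even for spheres of positive sectional curvature. It also shows that the assumption on the measure cannot be dropped.

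Several ingredients have known relatives. The graph example adapts the classical fact that different graphs can share a bipartite double cover [6]. The congestion constant is close to the segment inequality of Cheeger and Colding [3] and to the measure contraction property [15]. Shrinking the fibres of a bundle to preserve positive curvature is a standard device [14]. Lemma 2, on line integrals, is in the spirit of the sets with prescribed projections of Davies [4] and Falconer [5], and of Alberti's Lusin-type theorem [1]. We prove it directly.

## 2 The gap on graphs

This section first reduces upper bounds to an inequality between arbitrary plans, and then treats finite spaces. The longer proofs are in Appendix A.

### 2.1 From two plans to one

**Lemma 1.** *Let $C\ge1$, and assume that $\mathcal G(P,P)\le C\,\mathcal G(P,Q)$ for all couplings $P,Q$. Then $\mathrm{GW}_\varepsilon\le\frac{C+1}2\,\mathrm{BiGW}_\varepsilon$ for every $\varepsilon\ge0$.*

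*Proof.* The coupling $M=(P+Q)/2$ satisfies
$$
\mathcal G(M,M)=\tfrac14\mathcal G(P,P)+\tfrac14\mathcal G(Q,Q)+\tfrac12\mathcal G(P,Q)\le\tfrac{C+1}2\,\mathcal G(P,Q).
$$
By convexity, $2\,\mathrm{KL}(M)\le\mathrm{KL}(P)+\mathrm{KL}(Q)$. ∎

For lower bounds it is enough to take $\varepsilon=0$. Couplings of finite entropy are weakly dense, as one sees by averaging over products of small cells. Hence $\mathrm{BiGW}_\varepsilon\to\mathrm{BiGW}$ as $\varepsilon\to0$. Since $\mathrm{GW}_\varepsilon\ge\mathrm{GW}$, a strict inequality $\mathrm{GW}>C\,\mathrm{BiGW}$ for a given pair persists for all small $\varepsilon$.

### 2.2 The worst case on $n$ points

For even $n\ge8$, let $\mathcal X_n$ consist of two cliques of size $n/2$ joined by a perfect matching. Let $\mathcal Y_n$ be the complete bipartite graph $K_{n/2,n/2}$. Both carry the geodesic distance and the uniform measure.

**Theorem 1 (Finite spaces).**

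*(i) If $X$ and $Y$ have at most $n$ points, then $\mathrm{GW}_\varepsilon\le\big(\frac n4+\sqrt n+\frac32\big)\mathrm{BiGW}_\varepsilon$ for every $\varepsilon\ge0$.*

*(ii) The pair $(\mathcal X_n,\mathcal Y_n)$ has $\mathrm{BiGW}\le\frac2n$ and $\mathrm{GW}\ge\frac12-\frac3n$. Its ratio is therefore at least $\frac n4-\frac32$.*

*Proof of (ii).* Label both vertex sets by $\{1,\dots,n/2\}\times\{\pm1\}$. For distinct vertices,
$$
d_X((i,a),(j,b))=\mathbf 1_{i\ne j}+\mathbf 1_{a\ne b},\qquad d_Y((i,a),(j,b))=1+\mathbf 1_{a=b}.
$$
Let $P$ match equal labels, and let $Q$ match $(j,-b)$ with $(j,b)$. Then $|d_X((i,a),(j,-b))-d_Y((i,a),(j,b))|=\mathbf 1_{i=j}$, so $\mathcal G(P,Q)=2/n$.

Now draw $(x,y)=((i,a),(j,b))$ from any coupling, and denote an independent copy by primes. The event $\{i=i'\}\cup\{y=y'\}$ has probability at most $3/n$. Outside it, $d_Y(y,y')-d_X(x,x')$ equals $Z=(aa'+bb')/2$. We conclude from $Z^2\le1$ and $\mathbb EZ^2=\frac12+\frac12(\mathbb E\,ab)^2\ge\frac12$. ∎

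The metric of $\mathcal X_n$ is a Hamming metric, so it has negative type. One space of negative type therefore does not suffice for a bounded gap. The same graphs apply to the unbalanced costs UGW and CGW of [19], whose definitions are recalled in Appendix A.

**Proposition 1 (Unbalanced formulations).** *Take the squared loss, KL penalties of weight one and no regularization. For $(\mathcal X_n,\mathcal Y_n)$, the bi-convex relaxations of $\mathrm{UGW}$ and $\mathrm{CGW}$ are at most $2/n$, while $\mathrm{UGW}\ge\mathrm{CGW}\ge\frac17\big(\frac12-\frac2n\big)^2$.*

## 3 The gap on manifolds

In the graphs above, about half of the pairs of vertices have no third vertex between them. We show first that well-spread intermediate points limit the gap. We then construct manifolds on which the resulting bound is sharp up to a universal constant. All manifolds are closed and connected.

### 3.1 Congestion and the upper bound

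**Definition 1 (Congestion).** An mm-space $(Y,d,\nu)$ has *congestion at most $\kappa$* if there is a random triple $(y,y^\circ,y')$ such that:

- $y$ and $y'$ are independent with law $\nu$;
- $d(y,y^\circ)+d(y^\circ,y')=d(y,y')$ almost surely;
- the laws of $(y,y^\circ)$ and $(y',y^\circ)$ are both at most $\kappa\,\nu\otimes\nu$.

**Theorem 2 (Upper bound).** *If $\mathcal X$ and $\mathcal Y$ have congestion at most $\kappa$, then $\mathcal G(P,P)\le4\kappa\,\mathcal G(P,Q)$ for all couplings $P,Q$. Consequently $\mathrm{GW}_\varepsilon\le(2\kappa+\frac12)\,\mathrm{BiGW}_\varepsilon$ for every $\varepsilon\ge0$.*

*Proof.* For $z=(x,y)$ and $z'=(x',y')$, write $\Delta(z,z')=d_X(x,x')-d_Y(y,y')$. Draw $z,z'$ independently from $P$. Next draw $y^\circ$ from its conditional law given $(y,y')$ in Definition 1. Finally draw $x^\circ$ from $Q(\cdot\,|\,y^\circ)$, and set $w=(x^\circ,y^\circ)$.

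The law of $(z,w)$ is obtained from that of $(y,y^\circ)$ by attaching the kernels $P(\cdot\,|\,y)$ and $Q(\cdot\,|\,y^\circ)$. It is therefore at most $\kappa\,P\otimes Q$, and so is the law of $(z',w)$. The triangle inequality in $X$ and the equality in $Y$ give
$$
\Delta(z,z')\le\Delta(z,w)+\Delta(z',w).
$$
Hence $\iint\Delta_+^2\,dP\,dP\le4\kappa\iint\Delta_+^2\,dP\,dQ$. Exchanging the two spaces gives the same bound for $\Delta_-$. Add the two bounds and apply Lemma 1. ∎

The first inequality does not require optimality, so it applies to any pair of couplings returned by a solver. The following estimates are proved in Appendix B.

**Proposition 2 (Spaces of bounded congestion).**

*(i) Consider an $N$-manifold with normalized volume, diameter at most $D$, and $\mathrm{Ric}\ge-(N-1)K$ for some $K\ge0$. Its congestion is at most $2^N\cosh^{N-1}(\sqrt K D/2)$.*

*(ii) A connected Cayley graph of degree $k$ of a finite abelian group, with the uniform measure, has congestion at most $2^k$.*

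In particular, manifolds of dimension at most $N$ with $\mathrm{Ric}\ge0$ and normalized volume satisfy
$$
\mathrm{GW}_\varepsilon\le\big(2^{N+1}+\tfrac12\big)\,\mathrm{BiGW}_\varepsilon. \tag{1}
$$

### 3.2 Positively curved spheres and the lower bound

We now state the main result of the paper.

**Theorem 3 (Lower bound).**

*(i) For every $N\ge9$, there are two smooth metrics of positive sectional curvature on $\mathbb S^N$ which, with their normalized volumes, satisfy $\mathrm{GW}>2^{N-8}\,\mathrm{BiGW}$.*

*(ii) For every $N\ge5$ and every $C>0$, there are two such metrics and a common probability measure with smooth positive density for which $\mathrm{GW}>C\,\mathrm{BiGW}$.*

Since a gap is at least one, the gap of the class in (1) lies between $2^{N-8}$ and $2^{N+1}+\frac12$ for every $N$.

Both spheres will be families of short circles over an almost flat ball. In the first, horizontal travel preserves the position on the circle. In the second, travel between two typical points rotates the circle by a half-turn. The relaxation can compensate by inserting a half-turn in one of its two plans, and a single plan cannot.

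Rotation angles add along a line, so not all pairs can receive a half-turn. We place the half-turn at the middle of each chord of the ball. The pairs that miss it have probability of order $2^{-N}$.

The proofs of Lemmas 2–4 and Proposition 3 are in Appendix C.

#### 3.2.1 Prescribing line integrals

Let $m=N-1\ge3$, and let $B$ be the open unit ball of $\mathbb R^m$. Let $S\subset B\times B$ be the set of pairs $(u,v)$ separated by the midpoint of the chord through them. Equivalently, $\langle u,v-u\rangle<0<\langle v,v-u\rangle$.

For a 1-form $A$, let $I_A(u,v)$ be its integral along the segment from $u$ to $v$. Put $\varsigma(u,v)=\operatorname{sign}(v_m-u_m)$.

**Lemma 2.** *There are smooth 1-forms $A_j$, compactly supported in $B$, such that $I_{A_j}\to\pi\,\varsigma\,\mathbf 1_S$ in Lebesgue measure on $B\times B$.*

#### 3.2.2 The two metrics

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We view $\mathbb S^N$ as $\bar B\times\mathbb T$ with each circle over $\partial B$ collapsed to a point. The coordinates are $(u,\theta)$, and $t=|u|$.

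For $0<\delta<\frac14$, choose a smooth function $f$ on $[0,1]$ such that:

- $f(t)=\sin(\delta t)/\delta$ on $[0,1-\delta]$;
- $f''<0$ on $(0,1]$;
- $f$ extends smoothly to a function that is even about $t=1$.

To obtain one, continue $f'$ with negative derivative so that it is a multiple of $1-t$ near $1$. For $0<r\le\delta$, set
$$
H(t)=\tfrac2\pi\cos\tfrac{\pi t}2,\qquad \Phi(s)=r\delta s+r\tanh\frac{(1-r\delta)s}{r},\qquad h=\Phi\circ H .
$$
Given a smooth 1-form $A$ compactly supported in $B$, define
$$
\bar g=dt^2+f(t)^2g_{\mathbb S^{m-1}},\qquad g_A=\bar g+h(t)^2(d\theta+A)^2 .
$$
Let $\bar d$ and $d_A$ be the corresponding distances on $\bar B$ and $\mathbb S^N$. The index $0$ stands for $A=0$.

**Lemma 3.** *For every $A$ and $\delta$ there is $r\in(0,\delta]$ such that $g_0$ and $g_A$ are smooth metrics of positive sectional curvature on $\mathbb S^N$. They have the same volume form.*

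We fix such an $r=r(A,\delta)$ and use it for both metrics. Put
$$
W(u,v)=\frac1{2|u-v|},\qquad q(\omega)=\operatorname{dist}(\omega,2\pi\mathbb Z)^2 .
$$

**Lemma 4.** *Fix $A$ and let $\delta\to0$. Then*
$$
\frac{d_A((u,\theta),(v,\theta'))-\bar d(u,v)}{r^2}\ \longrightarrow\ W(u,v)\,q\big(\theta'-\theta+I_A(u,v)\big)
$$
*in $L^2$ of the Lebesgue measure on $(B\times\mathbb T)^2$. The same holds for $d_0$, with $I_0=0$.*

#### 3.2.3 Estimating the gap

Let $\sigma$ be a probability measure on $\bar B$ whose density is smooth, positive, and constant near $\partial B$. Multiply the common volume form by this density and normalize it to a probability measure $\mu$. We compare
$$
\mathcal X=(\mathbb S^N,d_0,\mu)\qquad\text{and}\qquad\mathcal Y=(\mathbb S^N,d_A,\mu).
$$
Write $\mathbb E_\sigma$ for integration against $\sigma\otimes\sigma$, and set $\|W\|=(\mathbb E_\sigma W^2)^{1/2}$. This is finite because $m\ge3$.

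**Proposition 3.** *Assume that $a:=2\,\mathbb E_\sigma[W(\mathbf 1_S-\mathbf 1_{S^c})]-\frac12\|W\|$ is positive, and let*
$$
0<C<\frac{6\,a^2}{\pi^4\,\mathbb E_\sigma[W^2\mathbf 1_{S^c}]}. \tag{2}
$$
*Then $\mathrm{GW}>C\,\mathrm{BiGW}$ for some choice of $A$ and $\delta$.*

*Proof of Theorem 3.* (i) Take $\sigma$ uniform, so that $\mu$ is the normalized volume. Describe a pair of points by its line $\ell$ and two arclength coordinates $s,s'$ on $\ell$. By the Blaschke–Petkantschin formula [18], Lebesgue measure on pairs is proportional to $|s-s'|^{m-1}ds\,ds'\,d\ell$.

For $j\in\{1,2\}$, the integral of $|s-s'|^{m-1-j}$ over the pairs in an interval of length $L$ is proportional to $L^{m+1-j}$. Comparing each chord with its two halves gives
$$
\mathbb E_\sigma[W^j\mathbf 1_{S^c}]=2^{j-m}\,\mathbb E_\sigma W^j. \tag{3}
$$
Since $\mathbb E_\sigma|u-v|^2=\frac{2m}{m+2}$, Jensen's inequality gives $(\mathbb E_\sigma|u-v|^{-1})^2\ge\frac{m+2}{2m}$. For $s\le1$ the probability of $|u-v|\le s$ is at most $s^m$, so $\mathbb E_\sigma|u-v|^{-2}\le\mathbb E_\sigma|v|^{-2}=\frac m{m-2}$. For $m\ge8$ we obtain
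$$
\frac a{\|W\|}\ \ge\ 2\,(1-2^{2-m})\sqrt{\frac{m^2-4}{2m^2}}-\frac12\ >\ 0.84 .
$$
By (3), the upper bound in (2) exceeds $6\cdot0.84^2\,\pi^{-4}\,2^{m-2}$. This is larger than $2^{m-7}=2^{N-8}$.

(ii) Let $m\ge4$. For $j\ge2$, let $\sigma_j$ put weight $1/j$ on the uniform measure, and the rest on a smooth radial density compactly supported in $\{1-1/j<|u|<1\}$. These measures converge weakly to the uniform measure on $\mathbb S^{m-1}$.

The moments $\mathbb E_{\sigma_j}W^{5/2}$ are bounded. When one of the two points is uniform in $B$, this follows as in (i). When both lie in the shell, use $|u-v|\ge\frac12\big|\frac u{|u|}-\frac v{|v|}\big|$ and $m-1>\frac52$. Thus $W^2$ is uniformly integrable.

Distinct unit vectors satisfy the strict inequalities defining $S$. Hence $\mathbb E_{\sigma_j}[W^2\mathbf 1_{S^c}]$ and $\mathbb E_{\sigma_j}[W\mathbf 1_{S^c}]$ tend to zero. For independent uniform points of $\mathbb S^{m-1}$, Jensen's inequality gives $\mathbb E|u-v|^{-1}\ge2^{-1/2}$. Also $\mathbb E|u-v|^{-2}\le1$, because $|\cdot|^{-2}$ is superharmonic for $m\ge4$. Therefore $\liminf_j a\ge\frac12(\sqrt2-\frac12)>0$, and the upper bound in (2) tends to infinity. ∎

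## 4 Conclusion and perspectives

The bi-convex relaxation of GW is not tight for geodesic distances. Its gap is $n/4+O(\sqrt n)$ on at most $n$ points. It is of order $2^N$ on $N$-manifolds with nonnegative Ricci curvature and normalized volume. By [8, Theorem 3.4], the same estimates compare GW with the squared limit of the distance profile hierarchy, and our lower bounds apply to each of its levels.

Several questions remain. The constant in front of $2^N$ is not determined, and we have not decided exact tightness for the class in (1) when $2\le N\le8$. The two graphs of Theorem 1 stay at a GW cost of order one. The two spheres of Theorem 3, by contrast, are collapsed and very close to each other, so their gap is multiplicative only. It would be interesting to know how the gap behaves under a lower bound on the injectivity radius.

## A Finite spaces

This appendix completes the proofs of Section 2.

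### A.1 Proof of Theorem 1(i)

Fix couplings $P,Q$, and write $\Gamma(z,z')=|d_X(x,x')-d_Y(y,y')|$. Let $G_X$ and $G_Y$ be the contributions of the sets $\{x=x'\}$ and $\{y=y'\}$ to $\mathcal G(P,Q)$. Since $\Gamma$ vanishes on their intersection, $G_X+G_Y\le\mathcal G(P,Q)$. By symmetry we may assume $G_X\le\frac12\mathcal G(P,Q)$.

Draw $x\sim\mu$, and then draw $y\sim P(\cdot\,|\,x)$ and $\tilde y\sim Q(\cdot\,|\,x)$ independently. Put $z=(x,y)$, $w=(x,\tilde y)$ and $R=d_Y(y,\tilde y)$. By Cauchy–Schwarz,
$$
(\mathbb ER)^2=\Big(\sum_x\mu_x\,\mathbb E[R\,|\,x]\Big)^2\le n\sum_x\mu_x^2\,\mathbb E[R^2\,|\,x]=n\,G_X\le\tfrac n2\,\mathcal G(P,Q).
$$
Take an independent copy $(z',w',R')$. The triangle inequality in $Y$ gives both $\Gamma(z,z')\le\Gamma(z,w')+R'$ and $\Gamma(z,z')\le\Gamma(z',w)+R$. Therefore
$$
\Gamma(z,z')\le\max\{\Gamma(z,w'),\Gamma(z',w)\}+\sqrt{RR'}.
$$
Taking $L^2$ norms yields $\sqrt{\mathcal G(P,P)}\le\sqrt{2\,\mathcal G(P,Q)}+\mathbb ER$. Lemma 1 now applies with $C=(\sqrt2+\sqrt{n/2})^2=\frac n2+2\sqrt n+2$. ∎

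### A.2 Proof of Proposition 1

In this setting, UGW is the infimum over positive measures $P$ on $X\times Y$ of
$$
\mathcal G(P,P)+\mathrm{KL}(P_1\otimes P_1\,|\,\mu\otimes\mu)+\mathrm{KL}(P_2\otimes P_2\,|\,\nu\otimes\nu),
$$
where $P_1,P_2$ are the marginals of $P$.

A conic plan is a positive measure $\alpha$ in the variables $(x,r,y,s)$, with $r,s\ge0$, such that $r^2\alpha$ projects to $\mu$ and $s^2\alpha$ projects to $\nu$. CGW is the infimum of $\iint\mathcal D^2\,d\alpha\,d\alpha$ over conic plans, where
$$
\mathcal D^2=(rr'-ss')^2+2\,rr'ss'\,\big(1-e^{-\Gamma^2/2}\big).
$$
One has $\mathrm{UGW}\ge\mathrm{CGW}$ [19, Theorem 1]. Each relaxation lets the two copies of the plan differ.

The plans $P,Q$ of Theorem 1(ii) pay no marginal penalty. When they are lifted with $r=s=1$, one has $\mathcal D^2\le\Gamma^2$. So both relaxations are at most $2/n$.

For the lower bound, set $J=(2-d_X)\,rr'-(2-d_Y)\,ss'$. All distances lie in $[0,2]$, so
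$$
|J|\le2|rr'-ss'|+\sqrt{rr'ss'}\,\Gamma,\qquad \Gamma^2\le6\big(1-e^{-\Gamma^2/2}\big).
$$
Cauchy–Schwarz gives $J^2\le7\mathcal D^2$. For $y=(j,b)$, put $\zeta=sb$, so that $\int\zeta^2d\alpha=1$. The kernel $2-d_X=\mathbf 1_{i=i'}+\mathbf 1_{a=a'}$ is positive semidefinite. Hence
$$
\iint J\,\zeta\zeta'\,d\alpha\,d\alpha\ \ge\ -\iint(2-d_Y)\,bb'\,d\nu\,d\nu=\frac12-\frac2n .
$$
A second application of Cauchy–Schwarz ends the proof. ∎

## B Congestion estimates

This appendix proves Proposition 2.

(i) Almost every pair $(y,y')$ is joined by a unique minimizing geodesic. Let $y^\circ$ be its midpoint. In polar coordinates at $y$, write the volume as $J(t,\xi)\,dt\,d\xi$.

The Bishop–Gromov comparison [16, Chapter 7] states that $J(t,\xi)/\operatorname{sn}(t)^{N-1}$ is nonincreasing up to the cut locus. Here $\operatorname{sn}(t)=\sinh(\sqrt Kt)/\sqrt K$, or $\operatorname{sn}(t)=t$ if $K=0$. Given $y$, the density of $y^\circ$ with respect to $\nu$ at $\exp_y(t\xi)$ is either zero or
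$$
\frac{2J(2t,\xi)}{J(t,\xi)}\le2\big(2\cosh(\sqrt Kt)\big)^{N-1},\qquad t\le D/2 .
$$
The same bound holds given $y'$.

(ii) Let $\Sigma$ be the symmetric generating set, with $|\Sigma|=k$. Order $\mathbb N^\Sigma$ by the sum of the coordinates, and break ties lexicographically. For a group element $g$, let $c(g)$ be the least vector with $\sum_sc_s\,s=g$. Its coordinates add up to the word length $|g|$.

The order is translation invariant. So if $0\le b\le c(g)$ coordinatewise, then $b=c(\sum_sb_s\,s)$. Let $g_1$ and $g_2$ be the elements represented by $\lfloor c(g)/2\rfloor$ and $\lceil c(g)/2\rceil$. Then $g_1+g_2=g$ and $|g_1|+|g_2|=|g|$. Moreover, each of $g_1$ and $g_2$ determines $c(g)$ up to $2^k$ choices. Definition 1 holds with $g=y'-y$ and $y^\circ=y+g_1=y'-g_2$. ∎

## C The spheres of Theorem 3

This appendix proves the four statements used in Section 3.2.

### C.1 Proof of Lemma 2

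Let $V$ be the closure, for convergence in measure on $B\times B$, of the functions $I_A$ with $A$ smooth and compactly supported. It is a closed vector space, and we must show that $\varsigma\mathbf 1_S\in V$.

Write points as $(p,t)\in\mathbb R^{m-1}\times\mathbb R$. For almost every $(u,v)$, the line through $u$ and $v$ is a graph $p=\ell(t)$ with slope $s\in\mathbb R^{m-1}$. Fix a height $c\in(-1,1)$. Let $B_c=\{p:(p,c)\in B\}$, and let $E_c$ be the set of pairs for which $c$ lies strictly between $u_m$ and $v_m$. On $E_c$ we have $\ell(c)\in B_c$.

*Step 1: derivatives.* Let $F\in C_c^\infty(B_c)$, let $k\ge0$, and let $\psi_\eta$ be a mollifier on $\mathbb R$. For small $\eta$, the form
$$
A=(-1)^k\,\psi_\eta^{(k)}(t-c)\,F(p)\,dt
$$
is compactly supported in $B$. Integrating by parts shows that, as $\eta\to0$, $I_A$ converges almost everywhere to
$$
\varsigma\,\mathbf 1_{E_c}\,\big((s\cdot\nabla)^kF\big)(\ell(c)).
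$$
So this function belongs to $V$.

*Step 2: polynomials in the slope.* Let $U\subset B_c$ be open, and let $R$ be a homogeneous polynomial of degree $k$. Then $(s\cdot\nabla)^kR=k!\,R(s)$. Apply Step 1 to $F=\chi_iR/k!$, where $\chi_i\in C_c^\infty(U)$ is eventually equal to one on each compact subset of $U$. Letting $i\to\infty$ gives
$$
\varsigma\,\mathbf 1_{E_c}\,\mathbf 1_U(\ell(c))\,R(s)\in V.
$$

*Step 3: arbitrary functions of the line.* Take any finite Borel measure on $B_c\times\mathbb R^{m-1}$. By the theorems of Lusin and Weierstrass, linear combinations of the functions $\mathbf 1_U(p)R(s)$ are dense in measure among Borel functions. Apply this to the law of $(\ell(c),s)$ on $E_c$. Since $(\ell(c),s)$ determines the line, $\varsigma\,\mathbf 1_{E_c}\Psi(\ell)\in V$ for every Borel function $\Psi$ of the line.

*Step 4: the midpoint of the chord.* Let $c_*(\ell)\in(-1,1)$ be the height of the midpoint of the chord. Let $c_j(\ell)$ be its rounding towards zero to $\frac1j\mathbb Z$. By Step 3, the finite sum
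$$
\sum_{c\in\frac1j\mathbb Z\cap(-1,1)}\varsigma\,\mathbf 1_{E_c}\,\mathbf 1_{\{c_j(\ell)=c\}}
$$
belongs to $V$. It equals $\varsigma$ if $c_j(\ell)$ lies strictly between $u_m$ and $v_m$, and zero otherwise. It therefore converges almost everywhere to $\varsigma\mathbf 1_S$. ∎

### C.2 Proof of Lemma 3

We use two facts on doubly warped products $dt^2+f^2g_{\mathbb S^{m-1}}+h^2d\theta^2$, with $f,h>0$ on $(0,1)$ [16, Sections 1.4 and 4.2]. First, such a metric is smooth on $\mathbb S^{m+1}$ under the following conditions:

- at $t=0$, $f$ is odd with $f'=1$, and $h$ is even and positive;
- at $t=1$, $h$ is odd with $h'=-1$, and $f$ is even and positive.

Second, its sectional curvatures are convex combinations of
$$
-\frac{f''}f,\qquad\frac{1-f'^2}{f^2},\qquad-\frac{h''}h,\qquad-\frac{f'h'}{fh}. \tag{4}
$$

The smoothness conditions hold for $g_0$, because $\Phi$ is odd and $\Phi'(0)=1$. The first two quantities in (4) are positive on $(0,1]$ and equal $\delta^2$ near $0$.

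On $[0,\infty)$ the function $\Phi$ is concave, with $\Phi'\ge r\delta$ and $\Phi(s)\le s$. Hence $-h''\ge r\delta\frac{\pi^2}4H\ge r\delta\frac{\pi^2}4h$, which bounds the third quantity from below. The fourth is positive on $(0,1)$, since $f'>0>h'$ there. Its limits at the endpoints are $-h''(0)/h(0)$ and $-f''(1)/f(1)$, and both are positive. So $g_0$ has positive curvature for every $r$.

The metric $g_A$ equals $g_0$ outside $\operatorname{spt}A\times\mathbb T$. Near that set, use the local coordinate $\vartheta=r\theta$. As $r\to0$ with $\delta$ fixed,
$$
g_A=\bar g+(h/r)^2(d\vartheta+rA)^2\ \longrightarrow\ \bar g+(1+\delta H)^2d\vartheta^2 .
$$
The coefficients do not depend on $\vartheta$, and they converge in $C^2$ on compact subsets of $B$. The limit has positive curvature over $B$, by (4) with $1+\delta H$ in place of $h$. So $g_A$ has positive curvature for small $r$. Both volume forms equal $h\,d\mathrm{vol}_{\bar g}\,d\theta$. ∎

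### C.3 Proof of Lemma 4

We first record some properties of the base. Since $(1-2\delta)t\le f(t)\le t$, we have
$$
(1-2\delta)^2|du|^2\le\bar g\le|du|^2,\qquad(1-2\delta)|u-v|\le\bar d(u,v)\le|u-v|. \tag{5}
$$
Since $f$ is increasing, the radial retraction onto a centred ball does not increase $\bar g$-lengths. Two points of such a ball are therefore joined by a shortest curve inside it. Finally $h/r\le1+\delta$, and $h/r\to1$ uniformly on compact subsets of $B$ as $\delta\to0$.

Fix $u\ne v$ in $B$. A curve $c:[0,1]\to\bar B$ from $u$ to $v$ with constant Euclidean speed $L$ satisfies
$$
\int_0^1|\dot c-(v-u)|^2=L^2-|u-v|^2.
$$
So curves whose Euclidean lengths tend to $|u-v|$ converge to the segment in $H^1$, and their integrals $\int_cA$ tend to $I_A(u,v)$.

*Upper bound.* Take a $\bar g$-shortest curve $c$ from $u$ to $v$ in $B$, parametrized by arclength. Let $\omega\in[-\pi,\pi]$ be congruent to $\theta'-\theta+\int_cA$ modulo $2\pi$. Lift $c$ so that $d\theta+A$ takes the constant value $\omega/\bar d(u,v)$ on the velocity. The lift joins $(u,\theta)$ to $(v,\theta')$. The projection to $\bar B$ does not increase lengths, so
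$$
\bar d^{\,2}\le d_A^2\le\bar d^{\,2}+(1+\delta)^2r^2\,q\Big(\theta'-\theta+\int_cA\Big). \tag{6}
$$
By (5), $\int_cA\to I_A(u,v)$.

*Lower bound.* Take a $g_A$-shortest curve between the two points, and let $c$ be its projection. By (5) and (6), the Euclidean length of $c$ tends to $|u-v|$. So $c$ eventually stays in a fixed compact subset of $B$, and $\int_cA\to I_A(u,v)$.

The vertical length $\Lambda=\int h\,|d\theta+A|$ of the shortest curve thus satisfies
$$
\Lambda^2\ge(1-o(1))\,r^2\,q\Big(\theta'-\theta+\int_cA\Big).
$$
Its horizontal length is at least $\bar d$, so Minkowski's inequality gives $d_A^2\ge\bar d^{\,2}+\Lambda^2$.

The two bounds show that $r^{-2}(d_A^2-\bar d^{\,2})\to q(\theta'-\theta+I_A)$. Dividing by $d_A+\bar d\to2|u-v|$ gives the claimed limit pointwise. By (5) and (6), $r^{-2}(d_A-\bar d)$ lies between $0$ and a universal multiple of $W$. Since $W\in L^2$, dominated convergence applies. The argument uses only $r\le\delta$, so it also covers $d_0$. ∎

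### C.4 Proof of Proposition 3

We use three classical facts about kernels. They extend to complex measures by taking real and imaginary parts.

- The geodesic distance of a round sphere has negative type [7].
- One has $\iint|u-v|\,d\xi\,d\xi<0$ for every nonzero compactly supported signed measure $\xi$ on $\mathbb R^m$ of total mass zero [11].
- The Riesz kernel $|u-v|^{-1}$ is positive definite on $\mathbb R^m$ for $m\ge2$ [10].

By the last fact, $W$ defines a positive compact operator on $L^2(\sigma)$, of norm at most $\|W\|$. The Fourier coefficients of $q$ are
$$
\hat q_0=\pi^2/3,\qquad \hat q_k=2(-1)^k/k^2\quad(k\ne0).
$$

Fix $A$. In Steps 1 and 2, all limits are taken as $\delta\to0$. Let $\lambda=\sigma\otimes\frac{d\theta}{2\pi}$. Then $\mu=p\lambda$, where $p$ depends only on $u$ and is proportional to $(h/r)(f/t)^{m-1}$. Thus $p\to1$ on $B$, and $\sup p\to1$.

**Step 1: two plans.** Let $P$ be the identity coupling. Let $Q$ match $(u,\theta+\pi)\in X$ with $(u,\theta)\in Y$. The terms $\bar d$ cancel in $\mathcal G(P,Q)$, so Lemma 4 gives
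$$
\limsup\ r^{-4}\,\mathrm{BiGW}\le b_A:=\mathbb E_\sigma\Big[W^2\int_{\mathbb T}\big(q(\omega+\pi)-q(\omega+I_A)\big)^2\,\frac{d\omega}{2\pi}\Big]. \tag{7}
$$

**Step 2: one plan.** We claim that
$$
\liminf\ r^{-2}\sqrt{\mathrm{GW}}\ge\sqrt2\,a_A,\qquad a_A:=-2\,\mathbb E_\sigma[W\cos I_A]-\tfrac12\|W\|. \tag{8}
$$

*The test function.* For each $\delta$, draw $x=(u,\theta)$ and $y=(v,\tau)$ from a coupling that is optimal for GW. Let $E$ be the event $\{|u|\le1-\delta\}$, whose probability tends to one. Set
$$
\zeta=\mathbf 1_E\,\big(e^{i\tau}-\beta(v)\big),\qquad\beta(v)=\mathbb E[e^{i\tau}\,|\,v,E],
$$
with $\beta(v)=0$ if $\mathbb P(E\,|\,v)=0$. Then $\mathbb E[\zeta\,|\,v]=0$.

Given $v$, the angle $\tau$ is uniform. Hence $|\beta(v)|\,\mathbb P(E\,|\,v)\le\mathbb P(E^c\,|\,v)$. Since $|\beta|\le1$, this gives
$$
\mathbb E|\zeta-e^{i\tau}|^2\le2\,\mathbb P(E^c)\to0.
$$
Denote an independent copy by primes, and define
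$$
T_Y=\mathbb E\big[d_A(y,y')\,\zeta\bar\zeta'\big],\qquad T_X=\mathbb E\big[d_0(x,x')\,\zeta\bar\zeta'\big].
$$
Both are real by symmetry. The $L^2$ norm of $\operatorname{Re}(\zeta\bar\zeta')$ tends to that of $\cos(\tau-\tau')$, which is $2^{-1/2}$. By Cauchy–Schwarz,
$$
T_Y-T_X\le\big(2^{-1/2}+o(1)\big)\sqrt{\mathrm{GW}}. \tag{9}
$$

*The term $T_Y$.* The part $\bar d(v,v')$ of the distance contributes nothing, because $\mathbb E[\zeta\,|\,v]=0$. Lemma 4 and the antisymmetry of $I_A$ then give
$$
r^{-2}\,T_Y\ \longrightarrow\ \hat q_1\,\mathbb E_\sigma[We^{iI_A}]=-2\,\mathbb E_\sigma[W\cos I_A]. \tag{10}
$$

*The term $T_X$.* Put $F=p\,\mathbb E[\zeta\,|\,x]$, and expand it as $F(u,\theta)=\sum_kF_k(u)e^{ik\theta}$. The function $F$ vanishes for $|u|>1-\delta$ and has integral zero against $\lambda$. It also satisfies $\limsup\|F\|_{L^2(\lambda)}\le1$. By Lemma 4,
$$
r^{-2}\,T_X=\Big[r^{-2}\langle\bar dF_0,F_0\rangle+\hat q_0\langle WF_0,F_0\rangle\Big]+\sum_{k\ne0}\hat q_k\langle WF_k,F_k\rangle+o(1),
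$$
where the kernels act on $L^2(\sigma)$. The sum is at most $\frac12\|W\|+o(1)$, because $W$ is a positive operator and $\hat q_k\le\frac12$ for $k\ne0$.

We show that the bracket has upper limit at most zero. The region $\{|u|\le1-\delta\}$ is a convex cap of the round sphere of radius $1/\delta$. By the retraction argument of Section C.3, $\bar d$ restricts on it to the spherical distance. Hence $\langle\bar dF_0,F_0\rangle\le0$.

From any sequence $\delta\to0$, extract a subsequence along which $F_0$ converges weakly in $L^2(\sigma)$ to some $F_*$. This limit has integral zero. There are two cases.

- If $F_*=0$, then $\langle WF_0,F_0\rangle\to0$ by compactness, and the bracket is at most $o(1)$.
- If $F_*\ne0$, then (5) shows that $\langle\bar dF_0,F_0\rangle$ tends to $\iint|u-v|\,F_*(u)\overline{F_*(v)}\,d\sigma\,d\sigma$, which is negative. The bracket then tends to $-\infty$.

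Thus $\limsup r^{-2}T_X\le\frac12\|W\|$. Together with (9) and (10), this proves (8).

**Step 3: the choice of $A$.** Take the forms $A_j$ of Lemma 2. For $\omega\in[0,\pi]$ one has $q(\omega)-q(\omega+\pi)=\pi(2\omega-\pi)$, whose mean square is $\pi^4/3$. Dominated convergence gives
$$
a_{A_j}\to a,\qquad b_{A_j}\to\frac{\pi^4}3\,\mathbb E_\sigma[W^2\mathbf 1_{S^c}].
$$
By (2), some $A=A_j$ satisfies $a_A>0$ and $2a_A^2>C\,b_A$. For this form, (7) and (8) give $\mathrm{GW}>C\,\mathrm{BiGW}$ for all small $\delta$. ∎
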